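# Arbitrary conditional limit laws for the representation $X=Ru(T)$ just beyond regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=Ru(T)$, where $R$ and $T$ are independent, $R$ is unbounded and in the Gumbel domain of attraction, and $u$ is a smooth function with a power-like maximum at $0$. Barbe and Seifert proved that if the density $g$ of $T$ is regularly varying at $0$, then $T$ has a generalized gamma limit given $X>x$. We show that every law occurs just outside this assumption. Any such radial tail can be modified by an arbitrarily slowly growing factor, keeping its auxiliary function, so that the following holds. For every law $\Lambda$ there is a density $g$, with $tg'(t)/g(t)$ tending to infinity arbitrarily slowly, for which $R$ and $T$, affinely normalized, converge to $\Lambda$ given $X>x$. The threshold $x$ tends to infinity through all real values. The index $tg'(t)/g(t)$ cannot be kept bounded, and for an initial tail $\exp(-cx^\alpha)$ neither can the factor.

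## 1. Introduction

This paper examines how far the conditional limit theorems for random vectors $(X,Y)=\bigl(Ru(T),Rv(T)\bigr)$ can be extended. Here $R$ and $T$ are independent and $R$ is in the Gumbel max-domain of attraction. Such vectors are basic examples for the conditional extreme value models of Heffernan and Tawn (2004) and Heffernan and Resnick (2007).

Berman (1983) obtained a Gaussian limit in the elliptical case. Hashorva (2009, 2012), Fougères and Soulier (2010) and Seifert (2014) treated more general curves and angular laws, and Seifert (2016) relaxed the independence of $R$ and $T$. Barbe and Seifert (2013) derived results of this kind from a single limit theorem for $(R,T)$ given $X>x$. Their theorem holds for every unbounded radial law in the Gumbel domain, provided that $1-u$ and the density $g$ of $T$ are regularly varying where $u$ is maximal. Its limits form a two-parameter family.

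When the index of $g$ grows, these limits become Gaussian. One may therefore expect that allowing an infinite index only adds the Gaussian law to the family. Two results of Balkema, Klüppelberg and Resnick point this way. Their 1993 paper gives Gaussian approximations for thin tails under convexity assumptions. Their 1999 paper shows that the only nondegenerate affine limits of a natural exponential family, as its parameter tends to infinity, are Gaussian or gamma. They also show that any law can be a limit along a *sequence* of parameters, so the restriction comes from the parameter being continuous.

We prove that in the polar model a continuous threshold imposes no restriction. For smooth $u$, close to every unbounded radial law of the Gumbel domain lies one which produces all probability distributions as conditional limits. The angular densities needed are continuously differentiable and increasing near the maximum of $u$, and their local index diverges as slowly as one wishes. We also prove that this index must be unbounded, and that for Weibull tails the change in the radial law must be unbounded too.

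Arbitrary limits are easy to obtain for unrestricted vectors $(X,Y)$, and Drees and Janßen (2017) give several other cautionary examples in that setting. Here the polar components are independent and the curve $(u,v)$ is fixed, for instance a circle. The radial law and the normalization do not depend on the limit.

## 2. Main result

Throughout, $R$ is positive with distribution function $H$ and survival function $\overline H=1-H$. The variable $T$ is independent of $R$ and has a density $g$ on an interval $(0,t_1)$, and $X=Ru(T)$. We start from a distribution function $H_0$ with infinite upper endpoint and a function $u$.

**Assumption 1.** *The function $\overline H_0$ is in the class $\Gamma(\psi)$.*

This means that $\overline H_0\bigl(x+r\psi(x)\bigr)/\overline H_0(x)\to e^{-r}$ as $x\to\infty$, for every real $r$.

**Assumption 2.** *The function $u$ is positive and continuous on $[0,t_1]$, with $u(0)=1$. On $(0,t_1]$ it is twice continuously differentiable with $u'<0$, and $tu''(t)/u'(t)\to\kappa-1$ as $t\to0$, for some positive $\kappa$.*

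Put $\zeta=-\log u$. Karamata's theorem (Bingham, Goldie and Teugels, 1989, §1.5.6) gives
$$
{t\zeta'(t)\over\zeta(t)}\to\kappa,\qquad {t\zeta''(t)\over\zeta'(t)}\to\kappa-1\qquad(t\to0).\tag{2.1}
$$

Suppose that $\overline H\in\Gamma(\psi)$ and that $tg'(t)/g(t)$ has a finite limit $\tau>-1$ at $0$. Theorem 2.1 of Barbe and Seifert (2013) then shows that $T$, rescaled and conditioned on $X>x$, converges to the law with density proportional to $t^\tau\exp(-t^\kappa)$ on $(0,\infty)$. Our main result concerns $\tau=\infty$.

**Theorem 2.1.** *Let assumptions 1 and 2 hold, and let $\beta$ be a nondecreasing function tending to infinity. There exist a distribution function $H$ and positive functions $a$ and $b$ with the following properties.*

*(i) $H$ has a continuous density, with $H'/\overline H\sim1/\psi$ at infinity, so that $\overline H\in\Gamma(\psi)$. For large $x$,*
$$
\overline H_0(x)/\beta(x)\le\overline H(x)\le\overline H_0(x).
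$$

*For every probability measure $\Lambda$ on $\mathbb R$ there is a positive, continuously differentiable density $g$ on $(0,t_1)$ such that*

*(ii) $tg'(t)/g(t)$ tends to infinity as $t\to0$, and is at most $\beta(1/t)$ for small $t$;*

*(iii) as $x\to\infty$, the conditional distribution of*
$$
\Bigl({X-x\over\psi(x)},\ {T-a(x)\over b(x)},\ {R-x/u(a(x))\over x\,b(x)\,|u'(a(x))|}\Bigr)
$$
*given $X>x$ converges weakly to that of $(\mathcal E,Z,Z)$, where $\mathcal E$ is standard exponential, $Z$ has law $\Lambda$, and the two are independent.*

*Furthermore, $a\to0$, $b=o(a)$ and $\psi(x)=o\bigl(x\,b(x)|u'(a(x))|\bigr)$.*

The law $\Lambda$ may be discrete, singular or without moments. Only $g$ depends on it. The centering $a$ given by the proof oscillates, and we claim nothing about monotone centerings. The proof is in section 5, which opens with an informal description of the construction.

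## 3. Optimality

The function $\beta$ appears twice in Theorem 2.1. It cannot be replaced by a constant in (ii). When $H_0$ is a Weibull law, it cannot be replaced by a constant in (i) either. Indeed, by the next result, either change would exclude the Cauchy law as a limit.

**Proposition 3.1.** *Let $\overline H\in\Gamma(\psi)$, let assumption 2 hold, and let $g$ be positive. Suppose that, for some functions $a$ and $b>0$, the conditional distribution of $(T-a(x))/b(x)$ given $X>x$ converges weakly to $\Lambda$. Assume that either*

*(a) $g$ is continuously differentiable and $tg'(t)/g(t)$ is bounded near $0$; or*

*(b) $\overline H(x)\exp(cx^\alpha)$ is bounded away from $0$ and infinity, for some positive $c$ and $\alpha$.*

*Then $\int e^{-\epsilon z}\,d\Lambda(z)$ is finite for some positive $\epsilon$.*

**Proof.** Suppose that the integral is infinite for every positive $\epsilon$. Then the support of $\Lambda$ is unbounded below.

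Let $P_x$ be the law of $T$ given $X>x$. Its density is proportional to $g(t)\overline H(x/u(t))$. Since $\overline H$ is rapidly varying, $P_x$ tends to the point mass at $0$. Since $\Lambda$ is nondegenerate, $a$ and $b$ tend to $0$. Since $T$ is positive and $\Lambda$ is unbounded below, $a/b\to\infty$. Hence $T/a\to1$ under $P_x$.

In case (a), there is a positive $k$ such that $g(t/4)\ge kg(t)$ for small $t$. As $\overline H(x/u(t))$ is nonincreasing in $t$, we get $P_x[a/8,a/2]\ge(k/4)P_x[a/2,2a]$. This contradicts $T/a\to1$.

In case (b), put $U=cu^{-\alpha}$, and write $a$ and $b$ for $a(x)$ and $b(x)$. There are a constant $C\ge1$ and numbers $k(x,x')$ such that, for $x'\ge x$,
$$
k(x,x')\le e^{(x'^\alpha-x^\alpha)(U(t)-U(a))}\,{dP_{x'}\over dP_x}(t)\le C\,k(x,x').\tag{3.1}
$$
Fix $q<1$ larger than the mass of every atom of $\Lambda$. Choose $K$ such that $\pm K$ are not atoms and
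$$
C\Lambda\{|z|>K\}<(1-q)\Lambda[-K,K].
$$
Let $I_x(L)=[a(x)-Lb(x),a(x)+Lb(x)]$. For large $x$, the interval $I_x(K)$ does not contain $0$ and has $P_x$-mass greater than $q$. Its $P_{x'}$-mass tends to $0$ as $x'\to\infty$, and is continuous in $x'$ because $X$ has no atom. So we can choose $x'>x$ such that $P_{x'}(I_x(K))=q$.

Put $e_x=(x'^\alpha-x^\alpha)\,b\,U'(a)$. As $U'$ is regularly varying and $b=o(a)$, the exponent in (3.1) at $t=a+bz$ is $e_xz(1+o(1))$, locally uniformly in $z$. Suppose that $e_x\ge2\epsilon>0$ along a sequence. Comparing the $P_{x'}$-masses of $\{-L<z<-4K\}$ and $\{|z|\le K\}$ gives
$$
{C\over q}\ge\int_{(-L,-4K)}e^{\epsilon|z|}\,d\Lambda(z)
$$
for every $L$, which is impossible. Thus $e_x\to0$, and (3.1) yields, for every $L$,
$$
\limsup_{x\to\infty}P_{x'}(I_x(L))\le q+qC\,{\Lambda\{|z|>K\}\over\Lambda[-K,K]}=:q'<1.\tag{3.2}
$$

On the other hand, $P_{x'}$ converges to $\Lambda$ under its own normalization. By the choice of $q$, there is a positive $\delta$ such that ultimately every interval of length $\delta b(x')$ has $P_{x'}$-mass less than $q$. Hence $b(x')\le2Kb(x)/\delta$. Take $L'$ such that $\liminf P_{x'}(I_{x'}(L'))>\max(q',1-q)$. Then $I_{x'}(L')$ ultimately meets $I_x(K)$, so it lies in $I_x(K+4KL'/\delta)$. This contradicts (3.2). ∎

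**Remark.** If $\overline H(x)\exp(cx^\alpha)$ has a positive finite limit, the conditional law of $u(T)^{-\alpha}$ is within $o(1)$, in total variation, of a natural exponential family. Its nondegenerate affine limits are then Gaussian or gamma, by Balkema, Klüppelberg and Resnick (1999). A bounded factor still forces a one-sided exponential moment on the limit of $T$, whereas an unbounded one can allow every law.

## 4. Bivariate conditional limit theorems

We now add a second coordinate $Y=Rv(T)$. As in Barbe and Seifert (2013), its behavior follows from that of $(R,T)$.

**Corollary 4.1.** *In the setting of Theorem 2.1, suppose that $\kappa>1$ and that $v$ is continuously differentiable on $[0,t_1]$ with $v'(0)>0$. Then the conditional distribution of*
$$
\Bigl({X-x\over\psi(x)},\ {Y-x\,(v/u)(a(x))\over v'(0)\,x\,b(x)}\Bigr)
$$
*given $X>x$ converges weakly to that of $(\mathcal E,Z)$.*

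**Proof.** Put $\vartheta=v/u$. Since $\kappa>1$, we have $u'(t)\to0$ and $\vartheta'(t)\to v'(0)$ as $t\to0$. Write
$$
Y-x\vartheta(a)=x\bigl(\vartheta(T)-\vartheta(a)\bigr)+(X-x)\vartheta(T).
$$
The first term is $v'(0)x(T-a)(1+o_P(1))$. The second is $O_P(\psi(x))$, which is $o_P(xb)$ by the last assertion of Theorem 2.1. ∎

**Example 1.** Take $u(t)=\cos t$ and $v(t)=\rho\cos t+\sqrt{1-\rho^2}\sin t$ with $|\rho|<1$, and take $\overline H_0(x)=e^{-x^2/2}$. With a uniform angle on the circle, this is a Gaussian pair. Now apply the corollary with $t_1=1$. It gives a single radial law, with hazard rate asymptotic to $x$ and with
$$
{e^{-x^2/2}\over\log\log x}\le\overline H(x)\le e^{-x^2/2}
$$
for large $x$, for which a choice of angular density gives $Y$ any prescribed conditional limit.

**Example 2.** Take $u(t)=e^{-t}$ and $H_0$ lognormal, and put $A=\log R$ and $B=-T$. The tail of $A$ is within an arbitrarily slowly growing factor of the normal tail. Every law is then an affine limit of $B$ given $A+B>s$, as $s\to\infty$, for some bounded $B$ independent of $A$.

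## 5. Proof of Theorem 2.1

We first describe the idea. Put $s=\log x$ and $W=\zeta(T)$. The conditional density of $W$ given $X>x$ is proportional to the product of $\overline H(e^{s+w})$ and the density of $W$. We begin with two steep factors whose product is nearly Gaussian.

We multiply the first factor by a fine periodic grating. The grating slides as $s$ changes, and lets through only those $w$ which have a given phase. We modulate the second factor so that the points of each phase form a narrow copy of $\Lambda$, at a position depending on the phase. At every threshold one then sees a copy of $\Lambda$, and the centering follows its motion. This is the principle of moiré and barrier-grid animations. Both factors are so steep that their logarithmic derivatives are unchanged to first order.

The difficulty is that the Gaussian drifts and the accuracy must improve. The grating therefore has to be replaced infinitely often, and two distant copies of $\Lambda$ must never be visible together. Step 2 achieves this for two superposed gratings by a convexity argument. Step 4 joins the successive phases into a Markov chain.

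Some ingredients are classical. Step 1 is a Laplace approximation in the manner of Balkema, Klüppelberg and Resnick (1993). Step 3 is a version of Fejér's averaging lemma for lacunary frequencies, and the function $G$ of step 4 is a Markovian analogue of a Riesz product (see Zygmund, 1959).

### Step 1. A Gaussian reference model

We use the representation of Balkema and de Haan (1972; see Resnick, 1987, Proposition 1.4). After replacing $\psi$ by an equivalent function, $\psi$ is absolutely continuous, $\psi'\to0$, and $\overline H_0(x)$ is asymptotically a constant multiple of $\exp\bigl(-\int^x dr/\psi(r)\bigr)$.

Put $\lambda(s)=e^s/\psi(e^s)$. Then $\overline H_0(e^s)\sim e^{-Q(s)}$ for a primitive $Q$ of $\lambda$. Also $\lambda\to\infty$ and $(1/\lambda)'\to0$. So there is a positive function $\epsilon$, decreasing to $0$, such that for large $s$,
$$
\Bigl|{1\over\lambda(s+r)}-{1\over\lambda(s)}\Bigr|\le\epsilon(s)\,r,\qquad r\ge0.\tag{5.1}
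$$

Let $\gamma$ be a smooth function on $[0,\infty)$ with $\gamma(0)=1$, $0\le\gamma'\le1/2$, $\gamma'\to0$ and $\gamma\to\infty$. Define
$$
w(y)=\zeta(t_1)\exp\Bigl(-\int_0^y{dr\over\gamma(r)}\Bigr),\qquad\sigma=-w'={w\over\gamma}.
$$
The function $\gamma^2/w$ increases strictly to infinity. For large $s$, define $\mu(s)$ by
$$
\lambda(s)={\gamma^2\over w}\bigl(\mu(s)\bigr)={\gamma\over\sigma}\bigl(\mu(s)\bigr).\tag{5.2}
$$
The function $\mu$ is locally Lipschitz, and $\mu(s)\to\infty$ if and only if $s\to\infty$.

Whatever the choice of $\gamma$, we have $w(y)\le w(0)(1+y/2)^{-2}$, and so $\mu(s)\le2\sqrt{w(0)\lambda(s)}$. As these bounds do not involve $\gamma$, we can let $\gamma$ grow so slowly that
$$
\epsilon(s)\gamma(\mu(s))^3\to0,\qquad 2\kappa\gamma(y)^2\le\beta\bigl(1/\zeta^{-1}(w(y))\bigr)\ \text{ for large }y.\tag{5.3}
$$
We fix such a $\gamma$. Writing $\mu=\mu(s)$, set
$$
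\pi_s(z)=\exp\Bigl(Q\bigl(s+w(\mu)\bigr)-Q\bigl(s+w(\mu+z)\bigr)-\int_\mu^{\mu+z}\gamma\Bigr),\qquad z>-\mu,
$$
and let $\varphi(z)=e^{-z^2/2}$.

**Lemma 5.1.** *As $s\to\infty$, locally uniformly in $z$,*
$$
\pi_s(z)\to\varphi(z),\qquad{\sigma(\mu+z)\over\sigma(\mu)}\to1,\qquad\mu\bigl(s+w(\mu+z)\bigr)-\mu\to0.
$$
*For large $s$ we have $\pi_s(z)\le Ce^{-|z|}$ for all $z>-\mu$, with $C$ constant. For almost all large $s$ we have $|\mu'(s)|\le1/\sigma(\mu)$.*

**Proof.** The second limit follows from $|(\log\sigma)'|\le2/\gamma$.

Put $\gamma_0=\gamma(\mu)$ and $\varrho(z)=w(\mu+z)\lambda\bigl(s+w(\mu+z)\bigr)$, so that
$$
(\log\pi_s)'(z)={\varrho(z)\over\gamma(\mu+z)}-\gamma(\mu+z).
$$
By (5.1)–(5.3), uniformly over all $z>-\mu$,
$$
{1\over\varrho(z)}={w(\mu)\over\gamma_0^2\,w(\mu+z)}+o(\gamma_0^{-3}).\tag{5.4}
$$
For bounded $z$ we have $\gamma(\mu+z)=\gamma_0+o(1)$ and $w(\mu)/w(\mu+z)=1+(z+o(1))/\gamma_0$. Hence $\varrho(z)=\gamma_0^2-(z+o(1))\gamma_0$ and $(\log\pi_s)'(z)\to-z$. This gives the first limit.

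The main term of (5.4) increases with $z$. Therefore, for large $s$, we have $\varrho\le\gamma_0^2-\gamma_0$ on $z\ge2$ and $\varrho\ge\gamma_0^2+\gamma_0$ on $z\le-2$. Since $\gamma$ is nondecreasing, $(\log\pi_s)'$ is at most $-1$ on the first range and at least $1$ on the second. The bound on $\pi_s$ follows.

The derivative of $\log(\gamma^2/w)$ is at least $1/\gamma$. For bounded $z$, (5.1) and (5.3) give $\lambda(s+w(\mu+z))/\lambda(s)=1+o(1/\gamma_0)$, so the third limit follows from (5.2). In the same way, $|\mu'|\le\gamma_0|\lambda'/\lambda|\le\gamma_0\epsilon\lambda=\epsilon\gamma_0^2/\sigma(\mu)$, which gives the last assertion. ∎

### Step 2. Two superposed gratings

Let $\mathbb T=\mathbb R/2\mathbb Z$, with its uniform probability measure, and let $\|\theta\|\in[0,1]$ be the distance from $\theta$ to $2\mathbb Z$. A *filter of strength* $N$ is a function
$$
\Phi(\theta,\theta')=\exp\bigl(-Np\|\theta+\xi\|^2-N(1-p)\|\theta'+\xi'\|^2\bigr)
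$$
with $p\in[0,1]$ and $\xi,\xi'\in\mathbb T$. Note that $e^{-N}\le\Phi\le1$. To a filter we associate the quadratic function
$$
U(\alpha,\alpha')=(\alpha-\alpha')^2+p(\alpha-\|\xi\|)^2+(1-p)(\alpha'-\|\xi'\|)^2 .
$$
The matrix of its quadratic part has trace $3$ and determinant $1+p-p^2\ge1$, so its eigenvalues lie in $[1/3,3]$. The minimizer of $U$ is thus unique. It lies in $[0,1]^2$, because projecting each coordinate onto $[0,1]$ does not increase $U$. Let $c(\Phi)$ be the average of its two coordinates.

Let $Z$ have law $\Lambda$. For real $\ell\ge2$, let $Z_\ell$ be a random variable with density
$$
h_\ell(z)=\ell\,{\rm E}\bigl(1-\ell\,|z-\max(-\ell,\min(Z,\ell))|\bigr)_+ .
$$
Then $|Z_\ell|\le2\ell$, and $Z_\ell$ converges in law to $Z$ as $\ell\to\infty$.

**Lemma 5.2.** *There exist an increasing continuous function $N(\ell)\ge\ell^2$, affine between consecutive integers, and a nondecreasing sequence $C_m\ge1$, with the following property. For every $\Lambda$ there are functions $J_\ell(\theta,\theta'\mid z)$, for $\ell\ge2$ and $z\in\mathbb R$, such that*

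*(a) $J_\ell(\cdot,\cdot\mid z)$ is a symmetric probability density on $\mathbb T^2$, identically $1$ when $|z|\ge N(\ell)+1$;*

*(b) on the range $\ell\le m$, we have $1/C_m\le J_\ell\le C_m$, and $J_\ell$ is $C_m$-Lipschitz in each of $\ell,\theta,\theta',z$;*

*(c) the total variation distance between the law with density proportional to*
$$
\varphi(z)\iint J_\ell(\theta,\theta'\mid z)\,\Phi(\theta,\theta')\,d\theta\,d\theta'
$$
*and the law of $\ell(2c(\Phi)-1)-\ell^{-3}Z_\ell$ tends to $0$ as $\ell\to\infty$, uniformly over the filters $\Phi$ of strength $N(\ell)$.*

**Proof.** We first split the Gaussian density into approximate copies of $\Lambda$. For $c\in[0,1]$ put $z_c=\ell(2c-1)$, and define
$$
D_\ell(z)=1-(1-1/\ell)\,{\rm P}\{|z+\ell^{-3}Z_\ell|\le\ell\},
$$
$$
A_\ell(c,z)=2\ell\Bigl((1-1/\ell)\,\ell^3h_\ell\bigl(\ell^3(z_c-z)\bigr)+{D_\ell(z)\varphi(z_c)\over\int_{-\ell}^\ell\varphi}\Bigr).
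$$
Then $\int_0^1A_\ell(c,z)\,dc=1$. Moreover $1/\ell\le D_\ell\le1$, and $D_\ell(z)=1/\ell$ for $|z|\le\ell-1$. We have
$$
{\varphi(z)A_\ell(c,z)\over2\ell\varphi(z_c)}=(1-1/\ell){\varphi(z)\over\varphi(z_c)}\,\ell^3h_\ell\bigl(\ell^3(z_c-z)\bigr)+{D_\ell(z)\varphi(z)\over\int_{-\ell}^\ell\varphi}.\tag{5.5}
$$
On the support of the first term, $|z-z_c|\le2\ell^{-2}$, so $\varphi(z)/\varphi(z_c)=1+O(1/\ell)$. The integral of the second term tends to $0$. Thus (5.5) is within $o(1)$ in $L^1$ of the density of $z_c-\ell^{-3}Z_\ell$, uniformly in $c$.

The explicit formulas provide constants $B_m\ge1$, independent of $\Lambda$, which bound $A_\ell$, $1/A_\ell$ and the Lipschitz constants of $A_\ell$ in $\ell,c,z$ on the range $\ell\le m$. Choose an increasing sequence $N(m)\ge(m+1)^2B_{m+1}^4$ and interpolate linearly. For $m\le\ell\le m+1$, write $N=N(\ell)$ and $B=B_{m+1}$, so that $B^2/\sqrt N\le1/\ell$.

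With $\alpha=\|\theta\|$ and $\alpha'=\|\theta'\|$, set
$$
J^*_\ell(\theta,\theta'\mid z)={1\over I_\ell(z)}\,e^{-N(\alpha-\alpha')^2}A_\ell\Bigl({\alpha+\alpha'\over2},z\Bigr).
$$
The normalizing constant is
$$
I_\ell(z)=\int_0^1A_\ell(c,z)\int_{|r|\le2\min(c,1-c)}e^{-Nr^2}dr\,dc=\sqrt{\pi/N}\,\bigl(1+O(B/\sqrt N)\bigr).
$$

Let $\Phi$ be a filter of strength $N$, and give $(\theta,\theta')$ the law with density proportional to $e^{-N(\alpha-\alpha')^2}\Phi$. We have $\|\pm\alpha+\xi\|\ge|\alpha-\|\xi\||$, with equality for at least one sign. So the density of $(\alpha,\alpha')$ on $[0,1]^2$ is proportional to a function between $e^{-NU}$ and $4e^{-NU}$.

The unit square contains a square of side $1/2$ with a corner at the minimizer of $U$. By the eigenvalue bounds,
$$
{\rm E}\Bigl|{\alpha+\alpha'\over2}-c(\Phi)\Bigr|\le{4\int_{\mathbb R^2}|r|e^{-N|r|^2/3}\,dr\over\int_{[0,1/2]^2}e^{-3N|r|^2}\,dr}=O(1/\sqrt N).
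$$
Since $A_\ell$ is $B$-Lipschitz and at least $1/B$, it follows that
$$
\iint J_\ell^*(\theta,\theta'\mid z)\,\Phi(\theta,\theta')\,d\theta\,d\theta'=k_\Phi\,A_\ell\bigl(c(\Phi),z\bigr)\bigl(1+O(1/\ell)\bigr),
$$
uniformly in $z$ and $\Phi$, where $k_\Phi$ does not depend on $z$. Together with (5.5), this proves (c) for $J_\ell^*$.

Finally, put $\chi=\min\bigl(1,(N+1-|z|)_+\bigr)$ and $J_\ell=\chi J_\ell^*+1-\chi$. Then (a) and (b) hold, with constants independent of $\Lambda$. The integrals of $J_\ell\Phi$ and $J_\ell^*\Phi$ over $\mathbb T^2$ both lie in $[e^{-N},1]$, and they agree for $|z|\le N$. So the law in (c) changes by $O(e^{N-N^2/2})$, which tends to $0$. ∎

### Step 3. Averaging

**Lemma 5.3.** *Let $I$ be a bounded interval. Let $\Psi$ be a function on $\mathbb T^n\times I$ which is bounded by $L$ and $L$-Lipschitz in each variable. Suppose that $M\ge2$, $\nu_1\ge M$ and $\nu_{i+1}\ge M\nu_i$. Then, for every $\theta^0\in\mathbb T^n$,*
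$$
\Bigl|\int_I\Psi(\theta^0-z\nu,z)\,dz-\int_I\int_{\mathbb T^n}\Psi(\theta,z)\,d\theta\,dz\Bigr|\le{8nL(|I|+1)\over M}.
$$

**Proof.** Let $\overline\Psi$ be the average of $\Psi$ over $\theta_n$. Cut $I$ into intervals of length $2/\nu_n$ and a shorter remainder. On each full interval, $z$ and the first $n-1$ phases move in total by at most $2(1+\nu_1+\cdots+\nu_{n-1})/\nu_n\le4/M$. If these variables are frozen, $\Psi$ and $\overline\Psi$ have the same integral over that interval. Replacing $\Psi$ by $\overline\Psi$ therefore costs at most $8L|I|/M$ on the full intervals and $4L/M$ on the remainder. Repeat this for the other phases. ∎

### Step 4. Construction

We use positive integers $y_2<y_3<\cdots$ with $y_{m+1}-y_m\ge10N(m+2)$, and call $[y_m,y_{m+1})$ block $m$. A *constant of rank* $m$ is a number which may depend on $m$, but depends neither on $\Lambda$ nor on the sequence $(y_j)$. For each $m$, we shall require finitely many times that $y_m$ exceed some constant of rank $m$. All these requirements can be met by one sequence, independent of $\Lambda$.

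Let $\ell(y)$ be affine on each block, with $\ell(y_m)=m$, and put $\overline N(y)=N(\ell(y))$. The slopes of $\ell$ and $\overline N$ are at most $1/10$. Divide block $m$ into intervals of length $\delta_m=1/\lceil4mC_{m+1}^2\rceil$, and list all the division points as $y_2=\mu_0<\mu_1<\cdots$.

*The Markov chain.* Let $P_k(\cdot\mid y)$ be the common marginal density of $J_{\ell(\mu_k)}(\cdot,\cdot\mid y-\mu_k)$, and define
$$
K_k(\theta,\theta'\mid y)=J_{\ell(\mu_k)}(\theta,\theta'\mid y-\mu_k)+P_{k+1}(\theta'\mid y)-P_k(\theta'\mid y).
$$
Its marginals are $P_k$ and $P_{k+1}$. If $\mu_k$ is in block $m$ and $\mu_k\le\mu\le\mu_{k+1}$, Lemma 5.2(b) gives
$$
\bigl|K_k(\theta,\theta'\mid\mu+z)-J_{\ell(\mu)}(\theta,\theta'\mid z)\bigr|\le4C_{m+1}\delta_m\le{1\over m}J_{\ell(\mu)}(\theta,\theta'\mid z).\tag{5.6}
$$
In particular $K_k\ge1/(2C_{m+1})$. Hence
$$
q_k(\theta,\theta'\mid y)=K_k(\theta,\theta'\mid y)/P_k(\theta\mid y)
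$$
is a positive transition density which carries $P_k$ to $P_{k+1}$.

*Localization.* Let $\mu\in[\mu_k,\mu_{k+1})$ be in block $m\ge3$. Put $N=\overline N(\mu)$ and $\mathcal J=\{j:|\mu_j-\mu|\le5N\}$. The points $\mu_j$ with $j\in\mathcal J$ lie in blocks $m-1$, $m$ and $m+1$. So $\mathcal J$ has at most $n_m=\lceil10N(m+1)/\delta_{m+1}\rceil+1$ elements.

Let $|z|\le2N$. If $|\mu_j-\mu|\ge4N$, then
$$
|\mu+z-\mu_j|\ge N+|\mu_j-\mu|/10+1\ge\overline N(\mu_j)+1 .
$$
By Lemma 5.2(a), it follows that $q_j(\cdot,\cdot\mid\mu+z)=1$ unless both $j$ and $j+1$ are in $\mathcal J$. It also follows that $P_j(\cdot\mid\mu+z)=1$ for the first index $j$ of $\mathcal J$.

Let $\Phi$ be a filter of strength $N$, or the constant $1$, and define on $\mathbb T^{\mathcal J}\times[-2N,2N]$
$$
\Psi(\theta,z)=\varphi(z)\,\Phi(\theta_k,\theta_{k+1})\prod_{j,\,j+1\in\mathcal J}q_j(\theta_j,\theta_{j+1}\mid\mu+z).
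$$
The product is the joint density of a Markov chain in which $\theta_j$ has density $P_j$. Therefore
$$
\int\Psi(\theta,z)\,d\theta=\varphi(z)\iint K_k(\theta,\theta'\mid\mu+z)\,\Phi(\theta,\theta')\,d\theta\,d\theta'.\tag{5.7}
$$
The function $\Psi$ and its Lipschitz constants are bounded by a constant $L_m$ of rank $m$. No frequency has been chosen so far. Fix a nondecreasing sequence $M_m\ge2$ such that
$$
{8n_mL_m\bigl(4N(m+1)+1\bigr)\over M_m}\le\eta_m:={e^{-N(m+1)}\over m}.\tag{5.8}
$$

*The frequencies.* We choose $\omega_0,\omega_1,\ldots$ in turn. If $\mu_k$ is in block $m$, write $M=M_{m+1}$ and $n=n_{m+1}$, and require
$$
2M\le\omega_k\sigma(\mu_k)\le2M^{2n+2},\qquad|\log(\omega_k/\omega_j)|\ge\log M\quad\text{for }k-n\le j<k.
$$
This is possible because $\log\omega_k$ ranges over an interval of length $(2n+1)\log M$, of which a length at most $2n\log M$ is forbidden.

Return to $\mu$ in block $m\ge3$, and put $\nu_j=\omega_j\sigma(\mu)$ for $j\in\mathcal J$. Take $y_m$ so large that $1/2\le\sigma(\mu_j)/\sigma(\mu)\le2$ for these $j$. Once sorted, the $\nu_j$ satisfy the hypothesis of Lemma 5.3 with $M=M_m$. They are also bounded by a constant of rank $m$.

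*The two modulations.* For $y=p\mu_k+(1-p)\mu_{k+1}$ with $p\in[0,1]$, set $\Delta_k(y)=p\overline N(y)$ and $\Delta_{k+1}(y)=(1-p)\overline N(y)$, and set $\Delta_j(y)=0$ for the other $j$. Define, for large $s$ and for $y\ge0$,
$$
F(s)=\exp\Bigl(-\sum_k\Delta_k\bigl(\mu(s)\bigr)\|\omega_ks\|^2\Bigr),\qquad G(y)=\prod_kq_k\bigl(\omega_kw(y),\omega_{k+1}w(y)\mid y\bigr).
$$
On any bounded set, only finitely many factors of $G$ differ from $1$. Both functions are positive and locally Lipschitz, and $F$ does not depend on $\Lambda$.

By the bound on the $\nu_j$ and the bound on $\mu'$ in Lemma 5.1, there is a constant $L'_m$ of rank $m$ such that, almost everywhere,
$$
|(\log G)'(y)|\le L'_m,\qquad|(\log F)'(s)|\le{L'_m\over\sigma(\mu(s))}={L'_m\,\lambda(s)\over\gamma(\mu(s))},
$$
when $y$ and $\mu(s)$ are in block $m$. Take $y_m$ so large that $\gamma(y_m)\ge m\bigl(L'_m+(m+1)^3\bigr)$, and that $\beta(e^s)\ge3e^{N(m+1)}$ whenever $\mu(s)\ge y_m$. Then, at infinity,
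$$
(\log G)'=o(\gamma),\qquad(\log F)'=o(\lambda),\qquad\ell^3=o(\gamma),\qquad{3\over\beta(e^s)}\le F(s)\le1.\tag{5.9}
$$
In particular $e^{-Q}F$ ultimately decreases to $0$. We let $H$ be a distribution function on $(0,\infty)$ such that
$$
\overline H(e^s)=\tfrac12e^{-Q(s)}F(s)\qquad\text{for large }s .
$$

### Step 5. Convergence

Let $s$ be large, with $\mu=\mu(s)\in[\mu_k,\mu_{k+1})$ in block $m$. Write $\ell=\ell(\mu)$ and $N=N(\ell)$. Let $\Phi$ be the filter of strength $N$ with
$$
p=(\mu_{k+1}-\mu)/\delta_m,\qquad\xi=\omega_ks,\qquad\xi'=\omega_{k+1}s .
$$
We compare the functions
$$
f_s(z)=\pi_s(z)\,G(\mu+z)\,F\bigl(s+w(\mu+z)\bigr),
$$
extended by $0$ for $z\le-\mu$, and
$$
\widehat f_s(z)=\varphi(z)\iint J_\ell(\theta,\theta'\mid z)\,\Phi(\theta,\theta')\,d\theta\,d\theta'.
$$

On the range $|z|\le2N$, make three successive replacements in $f_s$:

1. replace $\pi_s$ by $\varphi$;
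2. replace the argument $\mu\bigl(s+w(\mu+z)\bigr)$ of the $\Delta_j$ by $\mu$;
3. replace each phase $\omega_jw(\mu+z)$, $j\in\mathcal J$, by $\omega_jw(\mu)-\nu_jz$.

The result is $\Psi(\theta^0-z\nu,z)$, with $\theta^0_j=\omega_jw(\mu)$. The third replacement moves a phase by $\nu_j\int_0^z\bigl(\sigma(\mu+r)/\sigma(\mu)-1\bigr)dr$.

The range of $z$, the $\nu_j$, the number of factors, and the bounds and Lipschitz constants of these factors and of the $\Delta_j$ are all controlled by constants of rank $m$. By the three limits in Lemma 5.1, we can therefore take $y_m$ so large that the replacements together cost at most $\eta_m$ in $L^1[-2N,2N]$. Lemma 5.3 and (5.6)–(5.8) then give, for every interval $I\subset[-2N,2N]$,
$$
\Bigl|\int_If_s-\int_I\widehat f_s\Bigr|\le2\eta_m+{1\over m}\int_{\mathbb R}\widehat f_s.\tag{5.10}
$$

The same argument with $\Phi=1$ applies to $\varphi(z)G(\mu+z)$. It gives $\int_0^1\varphi(z)G(\mu+z)\,dz\le1+2\eta_m$ for every $\mu$ in block $m$. Consequently
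$$
\sup_{y\ge0}\int_y^{y+1}G<\infty.\tag{5.11}
$$
We may thus define a positive random variable $V$, independent of $R$, with density proportional to $G(y)\exp\bigl(-\int_0^y\gamma\bigr)$. We set
$$
T=\zeta^{-1}\bigl(w(V)\bigr).
$$
The event $X>x$ is the event $\log R>s+w(V)$. Hence the conditional density of $V-\mu$ given $X>x$ is proportional to $f_s$.

By (5.11), the bound on $\pi_s$ and $F\le1$, the integral of $f_s$ over $|z|>2N$ is $O(e^{-2N})$. The same holds for $\widehat f_s$, which is at most $\varphi$. On the other hand, $\int\widehat f_s\ge e^{-N}\ge m\eta_m$. With (5.10), this shows that
$$
\sup_I\Bigl|\int_If_s-\int_I\widehat f_s\Bigr|=o\Bigl(\int_{\mathbb R}\widehat f_s\Bigr),
$$
where the supremum is over all intervals. Thus the two normalized distribution functions are uniformly within $o(1)$ of each other, and this remains true after any affine change of variable. Put
$$
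\widehat y=\mu+\ell\bigl(2c(\Phi)-1\bigr),\qquad\widehat Z=\ell^3(\widehat y-V).
$$
By Lemma 5.2(c), the conditional law of $\widehat Z$ given $X>x$ converges weakly to $\Lambda$ as $x\to\infty$. Neither $\widehat y$ nor $\ell$ depends on $\Lambda$.

### Step 6. Conclusion

We first smooth the construction. Mollify $\log F$ and $\log G$ finely enough on overlapping bounded intervals, and join the pieces by a partition of unity. This gives smooth functions which differ from the original ones by bounded terms tending to $0$, and whose derivatives are still $o(\lambda)$ and $o(\gamma)$. Since $V\to\infty$ in conditional probability, the conditional law of $V$ changes by $o(1)$ in total variation. The conclusion of step 5 is therefore unchanged.

We use the smoothed functions from now on, and extend $H$ to small arguments with a continuous density. The hazard rate of $\log R$ is $\lambda(1+o(1))$, and (i) follows from (5.9).

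To prove (ii), define $y=y(t)$ by $w(y)=\zeta(t)$. By (2.1), $ty'(t)\sim-\kappa\gamma(y)$ as $t\to0$. The density $g(t)$ is proportional to $G(y)\exp\bigl(-\int_0^y\gamma\bigr)\zeta'(t)/\sigma(y)$. Hence
$$
{tg'(t)\over g(t)}=ty'(t)\Bigl((\log G)'-\gamma-{\sigma'\over\sigma}\Bigr)(y)+{t\zeta''(t)\over\zeta'(t)}\sim\kappa\gamma(y)^2,
$$
and (5.3) gives (ii).

To prove (iii), set
$$
d=\ell^{-3}\sigma(\widehat y),\qquad a(x)=\zeta^{-1}\bigl(w(\widehat y)\bigr),\qquad b(x)=d/\zeta'\bigl(a(x)\bigr).
$$
Since $|\widehat y-\mu|\le\ell=o(\gamma(\mu))$, we have $w(\widehat y)\sim w(\mu)$ and $\sigma(\widehat y)\sim\sigma(\mu)$. Thus $d=o(w(\widehat y))$, and by (5.2) and (5.9),
$$
xd/\psi(x)=\lambda(s)\,d\sim\gamma(\mu)/\ell^3\to\infty.\tag{5.12}
$$
Together with (2.1), these relations give the last assertion of the theorem.

Under the conditional law,
$$
\zeta(T)-\zeta(a)=w(\widehat y-\ell^{-3}\widehat Z)-w(\widehat y)=d\bigl(\widehat Z+o_P(1)\bigr).\tag{5.13}
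$$
Hence $\zeta(T)/\zeta(a)\to1$ and $T/a\to1$ in probability. As $\zeta'$ is regularly varying, the mean value theorem gives $(T-a)/b=\widehat Z+o_P(1)$.

Fix $r\ge0$ and put $x'=x+r\psi(x)$, so that $\log x'=s+(r+o(1))/\lambda(s)$. By (5.1)–(5.3), $\lambda\sim\lambda(s)$ uniformly on $[s,s+3w(\mu)]$, and $1/\lambda(s)=o(w(\mu))$. Therefore
$$
\overline H\bigl(x'/u(t)\bigr)\big/\overline H\bigl(x/u(t)\bigr)\to e^{-r}
$$
uniformly on the set $\{\zeta(t)\le2w(\mu)\}$. This ratio is at most $1$ for every $t$, and $T$ lies in that set with conditional probability tending to $1$. Consequently, uniformly over Borel sets $B$,
$$
{\rm P}\{X>x';\,T\in B\mid X>x\}=e^{-r}\,{\rm P}\{T\in B\mid X>x\}+o(1).
$$
So $\bigl((X-x)/\psi(x),\widehat Z\bigr)$ converges in conditional law to $(\mathcal E,Z)$.

Finally, (5.12) and (5.13) give
$$
\log{R\,u(a)\over x}=\log{X\over x}+\zeta(T)-\zeta(a)=d\bigl(\widehat Z+o_P(1)\bigr).
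$$
Since $d\to0$, $u(a)\to1$ and $d\sim b|u'(a)|$, the third coordinate in (iii) is also $\widehat Z+o_P(1)$. ∎
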